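# Measuring the Reach of Structural Similarity in Sparse MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how long a horizon the structural similarity of Wang, Dong and Shao needs before it recognizes that the states of a fast-mixing Markov decision process (MDP) share a future. On a doubly stochastic chain with $n$ states, SimRank needs a horizon of at least $n/2$. We prove that the structural similarity needs only $n^{1-\Omega(1)}$ on every bounded-degree expander, and $n^{1/2+o(1)}$ on random regular graphs. For sparse random MDPs with any fixed number of actions, one equation gives the exact exponents of both this horizon and the typical similarity. With a single action, the horizon bounds are bounds on the optimal Markovian coupling time.

## 1 Introduction

Similarities between the states of an MDP are used to transfer experience and to build abstractions. [Wang *et al.*, 2019] obtained such a similarity by reworking SimRank [Jeh and Widom, 2002]. They replaced its average over pairs of neighbors by an earth mover's distance (EMD) between transitions and a Hausdorff distance between action sets. They kept its rule that two distinct states pay a fixed penalty for being distinct.

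This rule separates their measure from the bisimulation metrics [Ferns *et al.*, 2004]. The penalty accumulates until the two trajectories occupy the *same* state, so two states can forget their origins quickly and still be dissimilar.

In this paper, we study what the two replacements do to the reach of SimRank: *how long must the horizon be before states with a common future become similar?* The EMD turns out to shorten this horizon polynomially on every sparse expander, while the Hausdorff distance can more than undo the gain. Our contributions are as follows.

1. We relate the measure to a meeting game that ignores rewards. The horizon in question is, within a factor of two, the optimal meeting time $T^*$ (Sec. 3).
2. We prove that $T^*\le n^{1-\Omega(1)}$ on every bounded-degree expander, directed or not (Sec. 4.1).
3. We solve the game on random MDPs to leading order (Sec. 4.2–4.3). Let $q_i$ be the least probability that an action gives to direction $i$, and let $\theta(\gamma)>0$ solve
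$$\sum_{i,j}\big(\gamma\min\{q_i,q_j\}\big)^{1/\theta}=1.\tag{1}$$
At discount $\gamma$, the game has typical value $n^{-\theta(\gamma)+o(1)}$. Moreover, $T^*=n^{\theta(1)+o(1)}$.
4. We prove that $T^*=n^{1/2+o(1)}$ on random regular graphs (Sec. 4.4), and that every exponent in $[1/2,1)$ occurs on directed expanders (Sec. 5).

## 2 Related Work

### 2.1 State Similarity in MDPs

Without its penalty, the measure of [Wang *et al.*, 2019] is the lax bisimulation metric of [Taylor *et al.*, 2008]. Such metrics are values of stochastic games [van Breugel and Worrell, 2014; Bacci *et al.*, 2019], and Sec. 3 adapts that idea. [Ashcraft *et al.*, 2022] extended the measure to pairs of MDPs. These works do not determine how its values scale with the number of states.

### 2.2 Similarity in Graphs

[Jeh and Widom, 2002] expressed SimRank through the meeting time of two independent walks. On random regular graphs this time has order $n$ [Cooper *et al.*, 2009]. The idea of correlating the walks so that they meet sooner appears in PSimRank [Fogaras and Rácz, 2005], which uses one fixed coupling. The EMD optimizes the coupling.

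### 2.3 Markovian Couplings

Markovian couplings can be much slower than mixing [Burdzy and Kendall, 2000; Kumar and Ramesh, 2001]. Optimal ones are known in symmetric cases such as the hypercube [Connor and Jacka, 2008]. On large sparse expanders, no coupling contracts the graph distance at every step [Salez, 2022; Münch and Salez, 2023], which leaves the best meeting time open. An elementary computation on the tree gives polynomial lower bounds for graphs of logarithmic girth, and Sec. 4.4 builds on it. We know of no earlier bound $n^{1-\Omega(1)}$ for all sparse expanders, and no earlier exact exponent for the random models considered here.

## 3 Game Representation of the Measure

Consider an MDP with state set $V$, $|V|=n\ge2$. Each state $u$ has a nonempty set $N_u$ of actions, so no state is absorbing in the sense of [Wang *et al.*, 2019]. An action $\alpha$ has mean reward $r_\alpha\in[0,1]$ and transition distribution $p_\alpha$. Given $C_{\rm S},C_{\rm A}\in(0,1)$, the state similarity is $1-\delta_{\rm S}$, where $\delta_{\rm S}(u,u)=0$ and, for $u\ne v$,
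$$\begin{aligned}
\delta_{\rm S}(u,v)&=1-C_{\rm S}+C_{\rm S}\,\delta_{\rm Haus}(N_u,N_v;\delta_{\rm A}),\\
\delta_{\rm A}(\alpha,\beta)&=(1-C_{\rm A})|r_\alpha-r_\beta|+C_{\rm A}\,\delta_{\rm EMD}(p_\alpha,p_\beta;\delta_{\rm S}).
\end{aligned}\tag{2}$$
We call $\gamma=C_{\rm S}C_{\rm A}$ the *discount* and $H=1/(1-\gamma)$ the *horizon*.

The *meeting game* is played with two tokens on $V$. In each round, Spoiler chooses a token and an action for it. Duplicator then chooses an action for the other token and a coupling of the two transitions, and the tokens move. Let $\tau$ be the first time they coincide. Let $\varphi_\gamma(u,v)$ be the value of the game from $(u,v)$ when Duplicator maximizes $\mathbb E\gamma^\tau$.

**Lemma 1 (Removing Rewards)** *Let $\kappa=(1-C_{\rm S})/(1-\gamma)$. Then*
$$\kappa(1-\varphi_\gamma)\le\delta_{\rm S}\le1-\varphi_\gamma,$$
*with equality on the left if all rewards are equal.*

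*Proof.* Eq. 2 is the optimality equation [Shapley, 1953] of the same game when Duplicator pays $1-C_{\rm S}+C_{\rm S}(1-C_{\rm A})|r_\alpha-r_\beta|$ per round, discounted by $\gamma$, until time $\tau$. This cost lies in $[1-C_{\rm S},1-\gamma]$, and $\sum_{t<\tau}\gamma^t=(1-\gamma^\tau)/(1-\gamma)$. □

When $C_{\rm S}=C_{\rm A}$, as in the main experiments of [Wang *et al.*, 2019], we have $\kappa>1/2$. The game then determines every distance within a factor of two, whatever the rewards are.

Let $T^*$ be the infimum of the numbers $T$ such that Duplicator can guarantee $\mathbb E\tau\le T$ from every pair. With one action per state, this is the optimal Markovian coupling time.

**Lemma 2 (Critical Horizon)** *We have $\varphi_\gamma\ge1-T^*/H$. Conversely, if $\varphi_\gamma\ge1/2$ on all pairs, then $T^*\le H$.*

*Proof.* The first claim follows from $\gamma^\tau\ge1-\tau/H$. For the second, let Duplicator play optimally, and let a prime denote the value after one round. Before the meeting,
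$$\mathbb E\varphi_\gamma'\ge\varphi_\gamma/\gamma\ge\varphi_\gamma+\frac1{2H}.$$
Since $\varphi_\gamma$ takes values in $[1/2,1]$, optional stopping gives $\mathbb E\tau\le H$. □

The least horizon at which $\varphi_\gamma\ge1/2$ everywhere therefore lies in $[T^*,2T^*]$. For comparison, SimRank is $\mathbb E\gamma^\tau$ for independent tokens. On a doubly stochastic chain its mean over all pairs is at most $\sum_t\gamma^t/n=H/n$, so it needs $H\ge n/2$.

## 4 The Meeting Exponents

### 4.1 A Polynomial Gain on Every Sparse Expander

Suppose that each state has one action. We call the transition matrix $P$ a *$(K,\lambda)$-expander* if it is doubly stochastic, has at most $K$ nonzero entries in each row and column, and has second singular value at most $\lambda\in(0,1)$. This forces $K\ge2$. Put
$$R=\max\Big\{1+(1-\lambda^2)^2,\ \frac1{2\lambda^2}\Big\}>1 .$$
For $s:V^2\to[0,\infty)$, let $\langle s\rangle$ be its mean, and define
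$$Ms(x,y)=\max_\omega\sum_{x',y'}\omega(x',y')s(x',y'),$$
where $\omega$ ranges over couplings of $P(x,\cdot)$ and $P(y,\cdot)$. The independent coupling preserves $\langle s\rangle$. The next lemma shows that $M$ multiplies it when $s$ is sparse. Norms are $L^2$ norms under the uniform distribution.

**Lemma 3 (Growth)** *If each row and each column of $s$ has at most $\rho n$ nonzero entries, where $\rho\le1$, then $\langle Ms\rangle\ge Re^{-2\rho/\lambda^2}\langle s\rangle$.*

*Proof.* Assume $s\not\equiv0$, and let $x,y$ be independent and uniform. We give one coupling for each term of $R$.

*First coupling.* Draw $x',x''$ from $P(x,\cdot)$ and $y',y''$ from $P(y,\cdot)$, all independently. Of the two matchings between these samples, take the one with the larger sum of $s$, and output one of its two edges at random. The output has the correct marginals. Hence
$$\langle Ms\rangle\ge\langle s\rangle+\tfrac14\mathbb E|\Delta|,\qquad \Delta=s(x',y')+s(x'',y'')-s(x',y'')-s(x'',y').$$

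Let $g=1-\lambda^2$, and let $X',X'',Y',Y''$ be independent and uniform. For every $f:V\to\mathbb R$,
$$\mathbb E\big(f(x')-f(x'')\big)^2=2\big(\|f\|^2-\|Pf\|^2\big)\ge g\,\mathbb E\big(f(X')-f(X'')\big)^2 .$$
Applying this to the indicators of $\{f>t\}$ and integrating over $t$ gives the standard $L^1$ version (cf. [Linial *et al.*, 1995]):
$$\mathbb E|f(x')-f(x'')|\ge g\,\mathbb E|f(X')-f(X'')|.$$
We use it once in each coordinate and obtain $\mathbb E|\Delta|\ge g^2\,\mathbb E|\Delta_0|$, where $\Delta_0$ is $\Delta$ evaluated at $X',X'',Y',Y''$.

Given $(X',Y')$, the two subtracted terms of $\Delta_0$ both vanish with probability at least $(1-\rho)^2$. The same is true given $(X'',Y'')$. Since $\Delta_0$ has a symmetric law,
$$\mathbb E|\Delta_0|=2\,\mathbb E\max\{\Delta_0,0\}\ge4(1-\rho)^2\langle s\rangle .$$
Therefore $\langle Ms\rangle/\langle s\rangle\ge1+g^2(1-\rho)^2\ge(1+g^2)e^{-2\rho}$.

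*Second coupling.* Let $f=\sqrt s$, and put
$$f_1(x,y')=\sum_{x'}P(x,x')f(x',y'),\qquad f_2(x',y)=\sum_{y'}P(y,y')f(x',y').$$
With the convention $0/0=0$, the weights
$$P(x,x')P(y,y')\,\frac{f(x',y')}{f_1(x,y')+f_2(x',y)}$$
have marginals at most $P(x,\cdot)$ and $P(y,\cdot)$, so they can be increased to a coupling. Taking expectations under independent steps and using Cauchy–Schwarz,
$$\langle Ms\rangle\ge\mathbb E\frac{f^3}{f_1+f_2}\ge\frac{(\mathbb Ef^2)^2}{\mathbb E[f(f_1+f_2)]}=\frac{\langle s\rangle^2}{\langle f_1^2\rangle+\langle f_2^2\rangle}.$$
Each row or column $h$ of $f$ satisfies $\|Ph\|^2\le(\mathbb Eh)^2+\lambda^2\|h\|^2\le(\rho+\lambda^2)\|h\|^2$. Thus
$$\frac{\langle Ms\rangle}{\langle s\rangle}\ge\frac1{2(\lambda^2+\rho)}\ge\frac{e^{-\rho/\lambda^2}}{2\lambda^2}.\qquad\square$$

**Theorem 1 (Universal Gain)** *Every $(K,\lambda)$-expander satisfies*
$$T^*\le C_\lambda\,n^{1-c}\log n,\qquad c=\frac{\log R}{2\log K}>0,$$
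*where $C_\lambda$ depends only on $\lambda$.*

*Proof.* Let $s_0$ be the indicator of the diagonal, and let $s_{t+1}=Ms_t$. Then $s_t(x,y)$ is the largest probability with which Duplicator can make the tokens coincide at time $t$. Each row and column of $s_t$ has at most $K^{2t}$ nonzero entries.

Let $k=\lceil\log n/(2\log K)\rceil$. For $t<k$, the numbers $K^{2t}/n$ are below $1$ and sum to at most $4/3$. Lemma 3 gives
$$\langle s_k\rangle\ge e^{-3/\lambda^2}R^k/n\ge e^{-3/\lambda^2}n^{c-1}.$$

For $t_0=\lceil\log(2n)/\log(1/\lambda)\rceil$, every entry of $P^{t_0}$ is at least $1/(2n)$. Duplicator runs the tokens independently for $t_0$ rounds and then plays the optimal $k$-round strategy. From any pair, this succeeds with probability at least $\langle s_k\rangle/4$. She repeats it until it succeeds. □

### 4.2 Routes in Random MDP Graphs

Fix $K\ge2$ *directions* and a finite list of actions, each a strictly positive probability vector $(p^\alpha_1,\dots,p^\alpha_K)$. Draw independent uniform permutations $\pi_1,\dots,\pi_K$ of $V$. In the resulting *random MDP*, action $\alpha$ moves state $x$ to $\pi_i(x)$ with probability $p_i^\alpha$. Rewards are arbitrary.

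Put $q_i=\min_\alpha p^\alpha_i\in(0,1)$. For $\gamma\in(0,1]$, the left side of Eq. 1 increases from $0$ to $K^2$ with $\theta$, so $\theta(\gamma)$ is well defined. Below, "w.h.p." means with probability tending to $1$ as $n\to\infty$. Implied constants may depend on all fixed parameters.

#### Counting Walks

Draw an edge labeled $i$ from each $x$ to $\pi_i(x)$. A starting vertex and a word in the letters $i$ and $i^{-1}$ determine a walk. The word is *reduced* if no letter is followed by its inverse, that is, if the walk never backtracks. The *trace* of a walk is the subgraph it uses. The *rank* of a connected graph is its number of edges minus its number of vertices plus one.

We use the exposure argument of [Broder and Shamir, 1987]. Reveal, edge by edge, the walks of $j$ given words of length at most $L$ from a given vertex. Each new edge lands on an already seen vertex with conditional probability at most $(jL+1)/(n-jL)$. The number of such collisions is the rank of the union of the traces. For fixed $j,m$ and $L=O(\log n)$, it follows that
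$$\Pr[\text{rank}\ge m]\le n^{-m+o(1)}.\tag{3}$$
Call a word *balanced* if it has the form $i_1\cdots i_k\,j_k^{-1}\cdots j_1^{-1}$.

**Lemma 4 (Few Walks)** *Fix $\epsilon\in(0,1)$. Let $W$ be a deterministic set of at most $n^{1-\epsilon}$ reduced words of length at most $L=O(\log n)$. W.h.p., for all $x,y$, only $O(\log n)$ words of $W$ lead from $x$ to $y$, and only $O(1)$ of these are balanced.*

*Proof.* Let $j=\lceil3/\epsilon\rceil$. By Eq. 3, the following statements fail with probability at most $n^{-\epsilon+o(1)}$ and $n^{2-\epsilon j+o(1)}$, respectively.

- Every walk given by a word of $W$ has a trace of rank at most $1$.
- Any $j$ such walks from a common vertex, with repetitions allowed, have a union of rank less than $j-1$.

Assume both. Let $U$ be the union of the traces of all walks from $x$ to $y$ given by $W$. Build $U$ by adding walks one at a time, each after the first containing a new edge. Each addition raises the rank: otherwise the new edges would form pendant trees, from which a non-backtracking walk cannot return. So fewer than $j$ walks exhaust $U$, and $U$ has rank less than $j-1$.

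Every vertex of $U$ other than $x,y$ has degree at least $2$. Suppress those of degree $2$. If $e$ edges and $v$ vertices remain, then $2e\ge3(v-2)$ and $e-v+1<j-1$, so $e\le3j$. Each trace is a union of the paths represented by these edges. Hence there are at most $2^{3j}$ traces.

Fix one trace. If it is a tree, it carries one non-backtracking walk from $x$ to $y$. Otherwise it has a unique cycle $Z$. A non-backtracking walk is determined by its homotopy class, hence by the signed number $m\in[-L,L]$ of times it crosses a fixed edge of $Z$. This proves the first claim.

If $Z$ is a directed cycle, the number of forward steps minus the number of backward steps is an affine function of $m$ with slope $\pm|Z|$. So at most one value of $m$ gives a balanced word. If $Z$ is not directed, each half of a balanced walk crosses the fixed edge at most once, so $|m|\le1$. This proves the second claim. □

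#### Finding Routes

Fix $\gamma_0\in(0,1]$ and write $\theta=\theta(\gamma_0)$. A *pair word* $w=((i_1,j_1),\dots,(i_k,j_k))$ prescribes directions for both tokens. Its *weight* is
$$a(w)=\prod_{t=1}^k\gamma_0\min\{q_{i_t},q_{j_t}\}.$$
By Eq. 1,
$$\sum_{|w|=k}a(w)^{1/\theta}=1\quad\text{for every }k.\tag{4}$$
For $x\ne y$, a *route* for $(x,y)$ is a pair word under which the tokens coincide at the end and not before. A route has $i_k\ne j_k$, because permutations are injective. It therefore corresponds to a reduced balanced word leading from $x$ to $y$.

**Lemma 5 (Heavy Routes)** *Fix $\epsilon>0$. W.h.p., every pair of distinct states has a route of weight at least $n^{-\theta-\epsilon}$.*

*Proof.* Prefixes have larger weight, so any pair word of the stated weight that brings the tokens together will do.

*Step 1: a family of words.* The numbers $\nu(i,j)=(\gamma_0\min\{q_i,q_j\})^{1/\theta}$ form a symmetric distribution with full support. Its entropy $h$ thus exceeds the entropy $h_1$ of either marginal. Fix $\xi>0$ such that $\theta\xi<\epsilon$ and $(1+\xi)h_1/h<1-2\xi$. Let $k=\lceil(1+\xi)\log n/h\rceil$.

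Take a pair word of length $k$ in which each $(i,j)$ occurs $k\nu(i,j)+O(1)$ times, and let $\mathcal T$ be the set of its rearrangements. Its words have weight $n^{-\theta(1+\xi)+o(1)}$. By Stirling's formula, $|\mathcal T|=n^{1+\xi+o(1)}$, while their first and second coordinates have only $O(n^{1-2\xi})$ distinct prefixes.

*Step 2: one attempt.* Suppose that $O(n^{1-2\xi})$ vertices and edges have been seen, and that $x'\ne y'$ are seen vertices with no revealed outgoing edge. From $x'$, follow the first coordinates of the words of $\mathcal T$, each with the letter $1$ appended. From $y'$, follow the second coordinates. Reveal the two prefix trees edge by edge, and abandon any branch that lands on a seen vertex.

A word is *lost* if one of its two branches is abandoned, or if a later edge lands on the endpoint of its first branch. This has probability $O(kn^{-2\xi})$. By Markov's inequality, except with probability of the same order, $J\ge|\mathcal T|/2$ words survive. They give $J$ distinct pairs $(x'',y'')$ of endpoints for which $\pi_2(y'')$ and $\pi_2^{-1}(x'')$ are unrevealed.

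Now reveal $\pi_2(y'')$ for these pairs, and let $N$ count those with $\pi_2(y'')=x''$. The unrevealed part of $\pi_2$ was a uniform bijection between sets of some size $n'=n-o(n)$. Thus $\mathbb EN=J/n'$ and $\mathbb E[N(N-1)]\le J^2/(n'(n'-1))$. Chebyshev's inequality gives
$$\Pr[N=0]\le\frac{n'}J+\frac1{n'-1}\le n^{-\xi+o(1)}.$$
If $N>0$, a word of $\mathcal T$ followed by $(1,2)$ brings $x'$ and $y'$ together. For large $n$, the attempt therefore fails with conditional probability at most $n^{-\xi/2}$. It reveals $O(n^{1-2\xi})$ edges. None leaves a previously seen vertex other than $x'$ or $y'$.

*Step 3: several attempts.* Let $m=\lceil6/\xi\rceil$, and fix $\ell$ with $K^{\ell-1}>4m^2(\ell+1)$. A *fan* for $(x,y)$ consists of $m$ directed paths of length $\ell$ from $x$ and $m$ from $y$, whose $2m$ endpoints are distinct and have no outgoing edge on these paths.

There are $O(n^2)$ choices of $x$, $y$ and the labels of the paths. For a given choice, reveal the paths. If they form a fan, run one attempt from each of its $m$ pairs of endpoints. All attempts fail with probability at most $n^{-3}$. So w.h.p. every fan has a successful attempt. The $\ell+1$ additional letters cost only a constant factor in weight.

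It remains to show that fans exist. By Eq. 3, w.h.p. the directed paths of length $\ell$ from any one vertex have a union of rank at most $1$. Breadth-first search then has at most one collision, so at least $K^{\ell-1}$ vertices lie at directed distance exactly $\ell$. Choose $m$ such vertices for $x$ and $m$ for $y$, independently and uniformly, together with shortest paths to them. Some endpoint lies on another chosen path with probability at most $4m^2(\ell+1)/K^{\ell-1}<1$. Hence some choice is a fan. □

### 4.3 The Exponent of a Random MDP

**Theorem 2 (Exact Exponent)** *Fix $\gamma\in(0,1)$ and $\epsilon>0$. W.h.p., the random MDP satisfies:*

1. *$\varphi_\gamma(u,v)\ge n^{-\theta(\gamma)-\epsilon}$ for all pairs;*
2. *$\varphi_\gamma(u,v)\le n^{-\theta(\gamma)+\epsilon}$ for all but $o(n^2)$ pairs;*
3. *$n^{\theta(1)-\epsilon}\le T^*\le n^{\theta(1)+\epsilon}$.*

*In particular, if all rewards are equal, almost all pairs have $\delta_{\rm S}(u,v)=\kappa-n^{-\theta(\gamma)+o(1)}$.*

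*Proof.* A coupling of next states lifts to a coupling of directions, by drawing each direction conditionally on its next state. We may therefore let Duplicator couple directions. Since $\epsilon$ is arbitrary, we may take it small and prove the bounds with $3\epsilon$ in its place.

*Duplicator's strategy.* Whichever actions are played, she can give a prescribed pair $(i,j)$ probability at least $\min\{q_i,q_j\}$. With $\gamma_0=\gamma$, aiming at the route $w$ of Lemma 5 earns at least $a(w)$. This proves the first claim. With $\gamma_0=1$, the route has length $O(\log n)$, and she completes it with probability at least $n^{-\theta(1)-\epsilon}$. Restarting after each failure gives $T^*=O(n^{\theta(1)+\epsilon}\log n)$.

*Spoiler's strategy.* Let $\gamma_0\in(0,1]$ be fixed, let $\eta=n^{-\theta+\epsilon}$, and let $a_0$ be the least weight of a single letter. Let $W$ be the set of pair words of weight at least $a_0\eta$. They have length $O(\log n)$, so Eq. 4 gives $|W|\le n^{1-\epsilon/\theta+o(1)}$. By Lemma 4, w.h.p. every pair has at most $B=O(1)$ routes in $W$.

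For each pair that has a route, fix a heaviest one. If its first letter is $(i,j)$, Spoiler *guards* that letter. When $q_i\le q_j$, he takes the first token and an action with $p^\alpha_i=q_i$. Otherwise he does the same with the second token and $j$. The guarded letter then has probability at most $\min\{q_i,q_j\}$.

He guards only one letter at a time, but we claim that this controls all routes in $W$. Let $w\in W$ be a route for $(x,y)$, and suppose that its $t$-th letter is unguarded at the pair where it is played. Replace the part of $w$ from position $t$ onward by the fixed heaviest route for that pair. The result is a route for $(x,y)$ of weight at least $a(w)$, and it first differs from $w$ at position $t$. Different positions give different routes in $W$. So $w$ has at most $B$ unguarded letters. Against any play of Duplicator, and given any history ending at $(x,y)$,
$$\gamma_0^{|w|}\Pr[\text{the tokens follow }w]\le a_0^{-B}a(w).\tag{5}$$

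A route and its first starting state determine the second. Hence at most $n|W|=o(n^2)$ pairs have a route in $W$. Start from any other pair $u\ne v$. If the tokens meet, their directions form a route of weight less than $\eta$. Its shortest suffix of weight less than $\eta$ belongs to $W$, and is a route for the pair at which that suffix starts. Sum Eq. 5 over the starting time of this suffix and its at most $B$ possible values. For every discount $\gamma'<1$ with $\gamma'\le\gamma_0$, we get
$$\varphi_{\gamma'}(u,v)\le\sum_{t\ge0}(\gamma')^t\,Ba_0^{-B}\eta=O\Big(\frac{\eta}{1-\gamma'}\Big).\tag{6}$$

Taking $\gamma'=\gamma_0=\gamma$ proves the second claim. Taking $\gamma_0=1$ and $1/(1-\gamma')=n^{\theta(1)-2\epsilon}$ makes Eq. 6 tend to zero. Lemma 2 then gives the lower bound on $T^*$. The final statement follows from Lemma 1. □

The transition at the exponent $\theta(1)$ is sharp. If $H\ge n^{\theta(1)+\epsilon}$, Lemmata 1 and 2 show that all distances are $o(1)$. If $H\le n^{\theta(1)-\epsilon}$, Eq. 6 shows that almost all distances are at least $(1-o(1))\kappa$. Both statements hold for every reward function.

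### 4.4 Random Regular Graphs

Now let the single action choose uniformly among the $d=2K\ge4$ maps $\pi_i^{\pm1}$. This is the simple random walk on a random $d$-regular graph in the permutation model. We use the theorem of [Friedman, 2008]: for fixed $K\ge2$, w.h.p. all nontrivial eigenvalues of this walk have absolute value at most $2\sqrt{d-1}/d+o(1)$.

**Theorem 3 (Square Root Law)** *For this walk, w.h.p. $T^*=n^{1/2+o(1)}$.*

*Proof.* Fix a small $\epsilon>0$. Let $b=d-1$ and $r=\lfloor(1/2-\epsilon)\log_bn\rfloor$. There are $O(n^{1-2\epsilon})$ reduced words of length at most $2r+2$. By Lemma 4, w.h.p. only $O(\log n)$ of them join any given pair.

Suppose that tokens at $x\ne y$ move by the letters $z,z'$. Reducing $z^{-1}wz'$ gives a parity-preserving bijection from the reduced words $w$ joining the old pair to those joining the new pair. If $|w|$ is even, then $|w|\ge2$, and its length changes by $\chi+\chi'$. Here $\chi=-1$ if $z^{-1}$ cancels the first letter of $w$, and $\chi=1$ otherwise. The variable $\chi'$ is defined likewise at the other end. Each equals $-1$ with probability $1/d$. Under any coupling,
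$$\mathbb E\,b^{-(\chi+\chi')/2}\le\tfrac12\big(\mathbb E\,b^{-\chi}+\mathbb E\,b^{-\chi'}\big)=1.\tag{7}$$

*Lower bound.* Let $F(x,y)$ be the sum of $b^{-|w|/2}$ over the reduced words of even length at most $2r$ from $x$ to $y$. Then $F\ge1$ on the diagonal, and $F=0$ on all but $o(n^2)$ pairs. Only words of length at most $2r+2$ contribute to $F$ after one round. By Eq. 7, the expected increase of $F$ in a round before the meeting is $O(b^{-r}\log n)$. Optional stopping from a pair with $F=0$ gives $\mathbb E\tau=\Omega(b^r/\log n)$.

*Upper bound.* Each state is joined to $\Omega(b^{2r}/\log n)$ states by reduced words of length $2r$. By Friedman's theorem, $O(\log n)$ independent steps bring the tokens to such a pair with probability at least $n^{-2\epsilon-o(1)}$. Duplicator then tracks one joining word and couples so that $\chi=\chi'$.

Half the length of this word performs a $\pm1$ walk from $r$, stepping down with probability $1/d$. It reaches $0$ with probability $b^{-r}$. Conditioning on this event exchanges the two step probabilities, so the conditional expected duration is $rd/(d-2)\le2r$. The tokens thus meet within $4r$ rounds with probability at least $b^{-r}/2$. Repeating both phases gives $T^*\le n^{1/2+\epsilon+o(1)}$. □

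## 5 Examples

### 5.1 A Case Study

We imitate the grid dynamics of [Wang *et al.*, 2019] in a random MDP. There are four directions and four actions. An action takes its own direction with probability $0.9$, and otherwise takes a uniformly random direction. Then $q_i=0.025$, and Eq. 1 gives $\theta(\gamma)=\log(40/\gamma)/\log16$. With $C_{\rm S}=C_{\rm A}=0.95$ and equal rewards, almost all distances are $20/39-n^{-\theta+o(1)}$, where $\theta\approx1.37$.

Eq. 1 also separates the effects of the two replacements.

| Dynamics | Measure | Exponent of the required horizon |
|---|---|---|
| One of the four actions | SimRank | at least $1$ |
| One of the four actions | Structural similarity | $\approx0.74$ |
| All four actions | Structural similarity | $\approx1.33$ |

The EMD brings the exponent below $1$, and Spoiler's choice of action in the Hausdorff distance takes it above $1$.

### 5.2 Range of Exponents

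Consider one action $(1-2t,t,t)$ with $0<t\le1/3$. Its transition matrix satisfies
$$\|f\|^2-\|Pf\|^2=\sum_{i<j}p_ip_j\|f\circ\pi_i-f\circ\pi_j\|^2\ge t^2\sum_{j=2,3}\|f-f\circ\pi_j\pi_1^{-1}\|^2 .$$
The permutations $\pi_2\pi_1^{-1}$ and $\pi_3\pi_1^{-1}$ are independent and uniform. By Friedman's theorem, $P$ is w.h.p. a $(3,\lambda)$-expander for some $\lambda<1$ depending only on $t$.

At $\gamma=1$, Eq. 1 reads $(1-2t)^{1/\theta}+8t^{1/\theta}=1$. Its root is continuous in $t$, equals $1/2$ at $t=1/3$, and is always below $1$. For fixed $\theta<1$, the left side is below $1$ when $t$ is small, so the root tends to $1$ as $t\to0$. Every exponent in $[1/2,1)$ therefore occurs, and the constant $c$ in Thm. 1 must depend on $\lambda$.

At the other extreme, random $d$-regular graphs with $d>4$ are w.h.p. $(d,2/\sqrt d)$-expanders. Thm. 1 bounds their exponent by $1/2+\log8/(2\log d)$. By Thm. 3, this general bound is asymptotically sharp as $d$ grows.

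## 6 Conclusion and Future Work

We determined the horizon that the structural similarity needs on sparse random MDPs and on random regular graphs, up to factors $n^{o(1)}$. We also showed that optimizing the coupling gains a polynomial factor over SimRank on every sparse expander. We do not know whether the exponent in Thm. 1 can be made independent of the degree. MDPs with absorbing goal states, including the original grids, also remain to be analyzed.
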